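\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\X}{\mathcal{X}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for Mass-spring-damper Networks\\ in Non-Euclidean Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the explicit and implicit mass-spring-damper algorithms of Yu, A\c{c}\i kme\c{s}e and Mesbahi for non-smooth convex optimization over a graph. Once its squares are completed, the subproblem solved in each iteration contains the energy of both the current state and the next state. Comparing its values at two points then yields the convergence theorems of both algorithms. The argument is self-contained and uses no subdifferential calculus. It recovers the explicit bound with the same constants, and the implicit bound with twice the weight on disagreement and a wider range of step sizes.
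\end{abstract}

\section{Introduction}

In distributed optimization, the nodes of a graph minimize the sum of their private costs by exchanging information with their neighbors \citep{boyd}. When the decision variable is a probability distribution, it is natural to measure distance by a Bregman divergence, as in mirror descent \citep{beck}. For this setting, \citet{msd} discretized a mass-spring-damper network in two ways. Their main results are that the explicit scheme converges like centralized mirror descent (their Theorem~1) and that the implicit scheme converges at rate $\mathcal{O}(1/K)$ (their Theorem~2).

Several related analyses have appeared since. The closest is that of \citet{rlc}, who treat the same dynamics with smooth and composite costs. \citet{sabach} unify the analysis of Euclidean Lagrangian methods. \citet{lu} give a four-line proof for primal-dual methods that are proximal point iterations in a fixed quadratic metric, and \citet{jiang} apply the proximal point view to Bregman divergences. As stated, these results do not cover the explicit theorem, which combines a Bregman divergence, linearized non-smooth costs and arbitrarily varying step sizes.

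The existing proofs for the network assemble an energy inequality from parts. In \citet{msd}, a subdifferential optimality condition and the three-point identity give an estimate for the masses. This is added to an identity for the springs and an inequality for the dampers, and the remainder is collected in an auxiliary Laplacian. The assembly is done once for each algorithm. In \citet[Lem.~2]{rlc}, five relations are summed, and the sum is formed again for the proximal update.

Our starting point is that the spring update, viewed as a map $x\mapsto u^k+\alpha^kE_s^\top x$, sends the solution $x^\star$ to the old state $u^k$ and the new iterate $x^{k+1}$ to the new state $u^{k+1}$. If we write the subproblem in terms of this map, its values at these two points give the two sides of the energy inequality. This simplifies the analysis in three ways: 1) one comparison replaces the separate estimates and the cancellation of their cross terms; 2) the comparison serves both algorithms, so each theorem follows in a few lines; 3) no optimality theorem, three-point identity or tuned Young parameter is needed.

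The tools themselves are known. The energy function is that of \citet{msd}. Completing the square in the multiplier gives the scaled form of the method of multipliers \citep[\S3.1.1]{boyd}. Reading an update as the minimization of a bound on the next energy is the drift-plus-penalty idea; see \citet{neely} and, for Bregman divergences, \citet{wei}. Absorbing a linearized quadratic into the divergence appears in \citet{wang}, and treating subgradient and proximal steps together through lower models appears in \citet{asi}. Our contribution is to combine these in the single formula \eqref{eq:Phi}, from which both theorems can be read off.

We fix notation in \S\ref{sec:prelim} and prove the two theorems in \S\ref{sec:main}. In \S\ref{sec:examples} we give instances where the bounds are attained, and \S\ref{sec:conclusion} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $\langle\cdot,\cdot\rangle$ and $\norm{\cdot}$ for the Euclidean inner product and norm, $I_n$ for the identity matrix, and $\otimes$ for the Kronecker product.

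\subsection{Graph theory}

Let $\mathcal{G}=(\mathcal{V},\mathcal{E})$ be an undirected graph, and let $E$ be its node-edge incidence matrix for some orientation. Each edge $\{ij\}$ carries a spring constant $s_{ij}>0$ and a damping constant $d_{ij}>0$. Put
\[
E_s=(E\diag(\sqrt{s}))\otimes I_n,\qquad L_d=(E\diag(d)E^\top)\otimes I_n .
\]
For $x=(x_i)_{i\in\mathcal{V}}$ with $x_i\in\mathbb{R}^n$, we have
\[
\norm{E_s^\top x}^2=\sum_{\{ij\}\in\mathcal{E}}s_{ij}\norm{x_i-x_j}^2,\qquad
q(x):=\frac12\langle L_dx,x\rangle=\frac12\sum_{\{ij\}\in\mathcal{E}}d_{ij}\norm{x_i-x_j}^2 .
\]
Let $\lambda$ be the largest eigenvalue of $L_d$ and let $\gamma=\max_{\{ij\}}s_{ij}/d_{ij}$. Then
\begin{equation}\label{eq:graph}
\frac{1}{2\gamma}\norm{E_s^\top x}^2\le q(x)\le\frac{\lambda}{2}\norm{x}^2,
\qquad\text{and}\qquad q(z-x)=q(x)\ \text{ whenever } E_s^\top z=0 .
\end{equation}

\subsection{Convex analysis}

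Let $\X$ be a convex set. A subgradient $g\in\partial f(x)$ of a convex function $f$ on $\X$ satisfies $f(y)\ge f(x)+\langle g,y-x\rangle$ for all $y\in\X$. Let $\psi$ be differentiable and $1$-strongly convex on $\X$, meaning that $\psi-\frac12\norm{\cdot}^2$ is convex. The latter function lies above its tangents, so the Bregman divergence satisfies
\begin{equation}\label{eq:bregman}
B_\psi(y,x):=\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle\ge\tfrac12\norm{y-x}^2 .
\end{equation}
The next fact is due to \citet[Lem.~3.2]{chen}. We prove it from the definitions.

\begin{lemma}\label{lem:min}
If $x^+$ minimizes $\Phi:\X\to\mathbb{R}$ and $\phi=\Phi-\psi$ is convex, then
\[
\Phi(x^+)+B_\psi(x,x^+)\le\Phi(x)\qquad\text{for all }x\in\X .
\]
\end{lemma}

\begin{proof}
For $t\in(0,1]$ and $x_t=x^++t(x-x^+)$, minimality of $x^+$ and convexity of $\phi$ give
\begin{equation}\label{eq:quotient}
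0\le\frac{\Phi(x_t)-\Phi(x^+)}{t}\le\phi(x)-\phi(x^+)+\frac{\psi(x_t)-\psi(x^+)}{t}.
\end{equation}
As $t\to0$, the right side tends to $\Phi(x)-\Phi(x^+)-B_\psi(x,x^+)$.
\end{proof}

\section{Convergence of mass-spring-damper networks}\label{sec:main}

This section recalls the problem and the two algorithms, proves one energy inequality (Lemma~\ref{lem:energy}), and deduces Theorems~\ref{thm:ex} and~\ref{thm:im}. The problem is
\begin{equation}\tag{P}\label{eq:P}
\text{minimize }\ f(x)=\sum_{i\in\mathcal{V}}f_i(x_i)\quad
\text{subject to }\ E_s^\top x=0,\quad x\in\X=\X_0^{|\mathcal{V}|}.
\end{equation}
We set $\psi(x)=\sum_{i\in\mathcal{V}}\psi_0(x_i)$ and keep the hypotheses of \citet{msd}.

\begin{assumption}\label{asp}\leavevmode
\begin{enumerate}
\item The graph $\mathcal{G}$ is connected, and the edge weights $s,d$ are positive.
\item The set $\X_0\subseteq\mathbb{R}^n$ is closed and convex, and $\psi_0$ is continuously differentiable and $1$-strongly convex on it.
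\item Each $f_i:\X_0\to\mathbb{R}$ is closed and convex. There are $x^\star\in\X$, $u^\star$ and $g^\star\in\partial f(x^\star)$ such that $E_s^\top x^\star=0$ and $\langle g^\star+E_su^\star,x-x^\star\rangle\ge0$ for all $x\in\X$.
\end{enumerate}
\end{assumption}

Starting from $x^1\in\X$ and $u^1\in\mathbb{R}^{n|\mathcal{E}|}$, both algorithms update the velocities $x$ of the masses and the states $u$ of the springs by
\begin{equation}\label{eq:alg}
\begin{aligned}
x^{k+1}&=\argmin_{x\in\X}\ \alpha^km^k(x)+\alpha^k\langle L_dx^k+E_su^k,x\rangle+B_\psi(x,x^k),\\
u^{k+1}&=u^k+\alpha^kE_s^\top x^{k+1}.
\end{aligned}
\end{equation}
They differ in the convex model $m^k\le f$:
\begin{align}
m^k(x)&=f(x^k)+\langle g^k,x-x^k\rangle,\quad g^k\in\partial f(x^k),\tag{MSD-ex}\label{eq:ex}\\
m^k(x)&=f(x),\quad \alpha^k=\alpha.\tag{MSD-im}\label{eq:im}
\end{align}
In each case the objective in \eqref{eq:alg} is closed and strongly convex, so it has a unique minimizer.

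Define the Lagrangian, the energy and the gap by
\[
\ell(x)=f(x)+\langle E_su^\star,x\rangle,\quad
V(x,u)=B_\psi(x^\star,x)+\tfrac12\norm{u-u^\star}^2,\quad
F(x)=\ell(x)-\ell(x^\star)+q(x).
\]
The gap $F$ is convex, and it is the quantity we want to bound. We abbreviate $V^k=V(x^k,u^k)\ge0$ and $\ell^k(x)=m^k(x)+\langle E_su^\star,x\rangle\le\ell(x)$.

\begin{lemma}\label{lem:energy}
Under Assumption~\ref{asp}, a step of \eqref{eq:alg} with $0<\alpha^k\le1/\gamma$ satisfies
\begin{equation}\label{eq:energy}
\alpha^k\big(\ell^k(x^{k+1})-\ell(x^\star)+q(x^k)\big)+\frac{1-\alpha^k\lambda}{2}\norm{x^{k+1}-x^k}^2\le V^k-V^{k+1}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\alpha=\alpha^k$ and consider
\begin{equation}\label{eq:Phi}
\begin{aligned}
\Phi(x)={}&\alpha\ell^k(x)+\tfrac12\norm{u^k+\alpha E_s^\top x-u^\star}^2\\
&+\big[B_\psi(x,x^k)-\alpha q(x-x^k)\big]+\big[\alpha q(x)-\tfrac12\norm{\alpha E_s^\top x}^2\big].
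\end{aligned}
\end{equation}
Up to constants, the two squared norms contribute $\alpha\langle E_s(u^k-u^\star),x\rangle$ and the two $q$-terms contribute $\alpha\langle L_dx^k,x\rangle$. Hence $\Phi$ is the objective in \eqref{eq:alg} plus a constant, and Lemma~\ref{lem:min} applies with $x^+=x^{k+1}$.

By \eqref{eq:graph} and \eqref{eq:bregman}, the first bracket is at least $\frac{1-\alpha\lambda}{2}\norm{x-x^k}^2$ and the second is non-negative. Therefore
\begin{align*}
\alpha\ell^k(x^{k+1})+V^{k+1}+\frac{1-\alpha\lambda}{2}\norm{x^{k+1}-x^k}^2
&\le\Phi(x^{k+1})+B_\psi(x^\star,x^{k+1})\\
&\le\Phi(x^\star)=\alpha\ell^k(x^\star)+V^k-\alpha q(x^k),
\end{align*}
where the equality uses $E_s^\top x^\star=0$ and \eqref{eq:graph}. Finally, $\ell^k(x^\star)\le\ell(x^\star)$.
\end{proof}

The first consequence is Theorem~1 of \citet{msd}. The subgradient bound, assumed there on all of $\X$, is needed only along the iterates.

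\begin{theorem}\label{thm:ex}
Under Assumption~\ref{asp}, run \eqref{eq:ex} with $0<\alpha^k\le\min\{\frac1{2\lambda},\frac1\gamma\}$, and suppose $\norm{g^k+E_su^\star}\le G$ for all $k$. Then for every $K\ge1$, the average $\overline{x}^K=\sum_{k=1}^K\alpha^kx^k/\sum_{k=1}^K\alpha^k$ satisfies
\[
\ell(\overline{x}^K)-\ell(x^\star)+\frac12\langle L_d\overline{x}^K,\overline{x}^K\rangle
\le\frac{V(x^1,u^1)+G^2\sum_{k=1}^K(\alpha^k)^2}{\sum_{k=1}^K\alpha^k}.
\]
\end{theorem}

\begin{proof}
Let $r=\norm{x^{k+1}-x^k}$. The affine function $\ell^k$ equals $\ell$ at $x^k$ and has gradient $g^k+E_su^\star$, so $\ell^k(x^{k+1})\ge\ell(x^k)-Gr$. Since $\alpha^k\lambda\le\frac12$, inequality \eqref{eq:energy} gives
\[
V^k-V^{k+1}\ge\alpha^kF(x^k)-\alpha^kGr+\tfrac14r^2\ge\alpha^kF(x^k)-(\alpha^kG)^2 .
\]
Sum over $k=1,\dots,K$, use $V^{K+1}\ge0$, and apply Jensen's inequality to $F$.
\end{proof}

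The same inequality handles the implicit algorithm.

\begin{theorem}\label{thm:im}
Under Assumption~\ref{asp}, run \eqref{eq:im} with $0<\alpha\le\min\{\frac1\lambda,\frac1\gamma\}$. Then for every $K\ge1$, the average $\overline{x}^K=\frac1K\sum_{k=1}^Kx^{k+1}$ satisfies
\[
\ell(\overline{x}^K)-\ell(x^\star)+\frac12\langle L_d\overline{x}^K,\overline{x}^K\rangle\le\frac{V(x^1,u^1)}{\alpha K}.
\]
\end{theorem}

\begin{proof}
Let $W^k=V^k-\alpha q(x^k)$. Since $\ell^k=\ell$ and $\alpha\lambda\le1$, inequality \eqref{eq:energy} gives
\[
W^k-W^{k+1}\ge\alpha F(x^{k+1}).
\]
Also $0\le W^k\le V^k$, because $\alpha q(x^k)=\alpha q(x^\star-x^k)\le\frac12\norm{x^\star-x^k}^2\le V^k$ by \eqref{eq:graph} and \eqref{eq:bregman}. Sum over $k=1,\dots,K$ and apply Jensen's inequality to $F$.
\end{proof}

\begin{remark}
Theorem~2 of \citet{msd} takes $\alpha=\min\{\frac1\lambda,\frac1{2\gamma}\}$ and has $\frac14$ in place of $\frac12$. It follows from Theorem~\ref{thm:im} because $q\ge0$. The wider step size range appears, without the disagreement term, in \citet[Thms.~1 and~3]{rlc}. For quadratic $\psi$ and $d$ proportional to $s$, the weight $\frac12$ also follows from the analysis of the linearized augmented Lagrangian method in \citet{sabach}.
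\end{remark}

\begin{remark}
The negative entropy is not differentiable on the boundary of the simplex, so it does not literally satisfy Assumption~\ref{asp}. Both theorems still hold for it when $x^1$ has positive entries, since the proofs use $\nabla\psi$ only at the iterates, and these stay positive. Indeed, if $x^k$ were positive and $x^+=x^{k+1}$ had a zero entry, then for $x=x^k$ the last quotient in \eqref{eq:quotient} would tend to $-\infty$, a contradiction.
\end{remark}

\section{Numerical examples}\label{sec:examples}

Two instances of \eqref{eq:P}, computed by hand, show that both bounds can be attained at $K=1$. Take two nodes joined by one edge, with $s=d=\frac12$, $\X_0=\mathbb{R}$ and $\psi_0(y)=\frac12y^2$. With $v=(1,-1)^\top$, we have $E_s=v/\sqrt2$, $\lambda=\gamma=1$ and $q(\pm v)=1$. In both instances we take $x^\star=0$ and $u^\star=0$.

For \eqref{eq:ex}, let $f_1=f_2=|\cdot|$, so that $G=\sqrt2$, and let $x^1=v$, $u^1=0$ and $\alpha^1=\frac12$. The left side in Theorem~\ref{thm:ex} is $2+1=3$, and the right side is $(1+\frac12)/\frac12=3$.

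For \eqref{eq:im}, let $f=0$, $x^1=0$, $u^1=\sqrt2$ and $\alpha=1$. Then $x^2=-v$, and both sides in Theorem~\ref{thm:im} equal $1$.

The disagreement is positive in both instances. Hence its weight $\frac12$ cannot be increased in either theorem as stated.

\section{Conclusions}\label{sec:conclusion}

Both convergence theorems for mass-spring-damper networks follow from evaluating the subproblem, in the form \eqref{eq:Phi}, at the new iterate and at the solution. The two brackets in that formula account for the two step size restrictions: the mass must dominate the damper, and the damper must dominate the spring. The formula relies on the symmetry of $L_d$, so the extension to directed graphs raised by \citet{msd} would need a further idea.

\end{document}
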